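# A short proof of the convergence of facial reduction and of its duality with conic expansion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a conic programming problem, feasible or not, over a closed convex cone in $\mathbb{R}^n$. Waki and Muramatsu proved that their facial reduction algorithm finds the minimal cone or detects infeasibility in finitely many iterations. They also proved that, with directions chosen in the relative interior, its faces are dual to the cones of the conic expansion method of Luo, Sturm and Zhang. We give a short, self-contained proof of both theorems. The stopping test forces one auxiliary cone to be a linear subspace, and a single equation in this subspace shows both that the problem is feasible and that the current face is minimal. The only separation result used is the bipolar theorem.

**Key words:** Facial Reduction, Conic Expansion, Conic Programming.

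## 1. Introduction

Let $\mathcal{K}\subseteq\mathbb{R}^n$ be a closed convex cone, and let $A\in\mathbb{R}^{m\times n}$, $b\in\mathbb{R}^m$ and $c\in\mathbb{R}^n$. Our subject is the Conic Programming (CP) problem

$$\theta_D=\sup\{\,b^Ty \mid c-A^Ty\in\mathcal{K}\,\} \tag{1}$$

together with its dual

$$\theta_P=\inf\{\,c^Tx \mid Ax=b,\ x\in\mathcal{K}^*\,\}. \tag{2}$$

Here $S^*=\{w\mid w^Tx\ge0\ (\forall x\in S)\}$ for a set $S$. We put

$$\mathcal{A}=\{c-A^Ty\mid y\in\mathbb{R}^m\},\qquad \mathcal{F}_D=\mathcal{A}\cap\mathcal{K},\qquad \mathcal{B}=\ker A\cap\ker c^T .$$

A *face* of $\mathcal{K}$ is either the empty set or a closed convex cone $\mathcal{F}\subseteq\mathcal{K}$ such that $x,x'\in\mathcal{K}$ and $x+x'\in\mathcal{F}$ imply $x,x'\in\mathcal{F}$. The *minimal cone* $\mathcal{K}_{\min}$ is the intersection of all faces containing $\mathcal{F}_D$. It is itself a face.

A gap between $\theta_D$ and $\theta_P$ can occur. When $\theta_D$ is finite, the gap disappears if $\mathcal{K}$ is replaced by $\mathcal{K}_{\min}$. The Facial Reduction Algorithm (FRA) of Borwein and Wolkowicz [2] makes this replacement by shrinking $\mathcal{K}$, and the conic expansion approach of Luo, Sturm and Zhang [8] makes it by enlarging $\mathcal{K}^*$. Waki and Muramatsu [13] gave a version of FRA which needs no feasibility assumption and proved its convergence [13, Theorem 2.7]. Their main result [13, Theorem 3.4] identifies conic expansion with the dual of a restricted FRA.

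This paper gives a simpler proof of these two results, in their original generality (Theorems 2.5 and 3.3). For a feasible problem, the proof also yields the exact number of updates made by either algorithm. We now compare it with the earlier proofs.

Waki and Muramatsu [13] separate $\mathcal{A}$ from the current face $\mathcal{F}$ by the polyhedral separation theorem [10, Theorem 20.2], and obtain a theorem of the alternative for $\mathcal{A}\cap\operatorname{relint}\mathcal{F}$. A second lemma shows that $\mathcal{F}$ is minimal when this set is nonempty, and two more convert this into the criteria needed for conic expansion.

Pataki [9] assumes feasibility. He uses strong duality for an auxiliary pair of conic programs, and then the theorem that a face which meets the relative interior of a convex subset contains that subset [10, Theorem 18.1]. Lourenço, Muramatsu and Tsuchiya [7] allow infeasible problems, and also rely on strong duality for an auxiliary pair.

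The shortest earlier convergence proof known to us is that of Liu and Pataki [6, Section 2]. It assumes feasibility, quotes the theorem of the alternative for $\mathcal{A}\cap\operatorname{relint}\mathcal{F}$, and applies [10, Theorem 18.1]. Infeasibility is the subject of a separate theorem there, and the argument does not address conic expansion.

All of these proofs pass through a feasible point in $\operatorname{relint}\mathcal{F}$. Ours does not, and so it needs neither that theorem of the alternative nor [10, Theorem 18.1] nor strong duality. We observe that the set searched by FRA is the dual of the cone $\mathcal{F}+\operatorname{range}A^T-\mathbb{R}_+c$, which must be a subspace when the search fails. Writing $c-x$ as an element of this subspace, for $x\in\mathcal{F}$, gives feasibility and minimality at once (Lemma 2.3). This one lemma serves both algorithms.

The other ingredients are known. Requiring a cone of differences to be a subspace is a classical constraint qualification; see Attouch and Brezis [1] and Gowda and Teboulle [4]. Facial reduction has been described through the image of the cone by Drusvyatskiy and Wolkowicz [3, Section 4.4], and through differences of convex sets and their lineality spaces by Scott [11, 12]. Counting iterations by linear independence is taken from [6, 9, 13], and Lemma 3.1 is [13, Theorem 3.2] with essentially the same proof. Our contribution is the direct argument of Lemma 2.3 and the deduction of both theorems from it.

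Section 2 proves the convergence of FRA, and Section 3 proves the relationship with conic expansion. Section 4, which is not needed for these proofs, applies the same idea to strong duality. Section 5 concludes.

We use two standard facts about a convex cone $C\subseteq\mathbb{R}^n$, which contains $0$ but need not be closed. Writing $\operatorname{relint}C$ for the interior of $C$ in $\operatorname{span}C$, they are

$$C^{**}=\operatorname{cl}C, \tag{3}$$

$$\operatorname{relint}C\neq\emptyset,\qquad \operatorname{span}(\operatorname{relint}C)=\operatorname{span}C. \tag{4}$$

We recall their proofs. In the bipolar theorem (3), the inclusion $\supseteq$ is clear. Given $z\in C^{**}$, let $p$ be the nearest point of $\operatorname{cl}C$ to $z$. Then $p-z\in C^*$ and $(p-z)^Tp=0$, so $0\le(p-z)^Tz=-\|p-z\|^2$ and $z=p$. For (4), choose a basis of $\operatorname{span}C$ inside $C$. Its combinations with positive coefficients lie in $C$ and form an open subset of $\operatorname{span}C$ which spans it.

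## 2. Convergence of facial reduction for closed convex cones

For a nonempty face $\mathcal{F}$, let

$$D(\mathcal{F})=\{\,w\in\mathcal{F}^*\mid Aw=0,\ c^Tw\le0\,\}.$$

Given vectors $w_1,w_2,\dots$, write $W_i=\operatorname{span}(w_1,\dots,w_i)$ and $W_0=\{0\}$. In this notation, Algorithm 2.2 of [13] reads as follows.

**Algorithm 2.1 (FRA).**

- **Step 1:** Start from $i=0$ and $\mathcal{F}_0=\mathcal{K}$.
- **Step 2:** If $D(\mathcal{F}_i)\subseteq W_i$, return $\mathcal{F}_i$.
- **Step 3:** Choose any $w_{i+1}\in D(\mathcal{F}_i)\setminus W_i$.
- **Step 4:** If $c^Tw_{i+1}<0$, report infeasibility and stop.
- **Step 5:** Put $\mathcal{F}_{i+1}=\mathcal{F}_i\cap\{w_{i+1}\}^\perp$, increase $i$ by one, and return to Step 2.

An *iteration* begins at each visit to Step 2, and an *update* is a passage from $\mathcal{F}_i$ to $\mathcal{F}_{i+1}$. An update may leave the face unchanged.

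The first lemma is classical.

**Lemma 2.2.** *A convex cone $C\subseteq\mathbb{R}^n$ with $C^*\subseteq C^\perp$ is a linear subspace.*

*Proof:* By (3), $\operatorname{cl}C=C^{**}\supseteq(C^\perp)^*=\operatorname{span}C$. Let $z\in\operatorname{span}C$. By (4), $z-\operatorname{relint}C$ is a nonempty open subset of $\operatorname{span}C$, so it meets the dense subset $C$. Thus $z\in C+C=C$. □

The next lemma justifies both ways of stopping.

**Lemma 2.3.** *Let $\mathcal{F}$ be a nonempty face of $\mathcal{K}$ containing $\mathcal{F}_D$.*

(i) *If $c^Tw<0$ for some $w\in D(\mathcal{F})$, then CP (1) is infeasible.*

(ii) *If $D(\mathcal{F})\subseteq\mathcal{B}\cap\mathcal{F}^\perp$, then CP (1) is feasible and $\mathcal{F}=\mathcal{K}_{\min}$.*

*Proof:* For (i), a feasible $y$ would give $0\le w^T(c-A^Ty)=c^Tw<0$.

For (ii), consider the convex cone

$$C=\{\,f+A^Ty-tc\mid f\in\mathcal{F},\ y\in\mathbb{R}^m,\ t\ge0\,\}.$$

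Its generators show that $C^*=D(\mathcal{F})$ and $C^\perp=\mathcal{B}\cap\mathcal{F}^\perp$, so $C$ is a subspace by Lemma 2.2. Let $x\in\mathcal{F}$. Since $x-c\in C$, also $c-x\in C$, say $c-x=f+A^Ty-tc$. Rearranging,

$$\frac{x+f}{1+t}=c-A^T\frac{y}{1+t}\ \in\ \mathcal{F}\cap\mathcal{A}\ \subseteq\ \mathcal{F}_D. \tag{5}$$

Hence CP (1) is feasible and $x+f\in\mathcal{K}_{\min}$. As $\mathcal{K}_{\min}$ is a face, $x\in\mathcal{K}_{\min}$. So $\mathcal{F}\subseteq\mathcal{K}_{\min}$, and the reverse inclusion holds by the definition of $\mathcal{K}_{\min}$. □

It remains to record what the updates preserve.

**Lemma 2.4.** *Let $\mathcal{F}_0=\mathcal{K}$, and for $j=1,\dots,i$ let $w_j\in(\mathcal{B}\cap\mathcal{F}_{j-1}^*)\setminus W_{j-1}$ and $\mathcal{F}_j=\mathcal{F}_{j-1}\cap\{w_j\}^\perp$. Then $\mathcal{F}_i$ is a nonempty face containing $\mathcal{F}_D$, and*

$$W_i\subseteq\mathcal{B}\cap\mathcal{F}_i^\perp,\qquad i=\dim W_i\le\dim\mathcal{B}. \tag{6}$$

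*Proof:* Each $\mathcal{F}_j$ is a closed convex cone, and it contains $\mathcal{F}_D$ because $\mathcal{B}$ is orthogonal to $\mathcal{A}$. Suppose $x,x'\in\mathcal{K}$ and $x+x'\in\mathcal{F}_j$. By induction $x,x'\in\mathcal{F}_{j-1}$. Then $w_j^Tx$ and $w_j^Tx'$ are nonnegative with sum zero, so $x,x'\in\mathcal{F}_j$. Finally, $w_1,\dots,w_i$ are linearly independent vectors of $\mathcal{B}$ orthogonal to $\mathcal{F}_i$. □

**Theorem 2.5** ([13, Theorem 2.7]). *Every run of FRA ends within $\dim\mathcal{B}+1$ iterations. If CP (1) is feasible, it returns $\mathcal{K}_{\min}$ at Step 2. Otherwise it finds a certificate of infeasibility at Step 4.*

*Proof:* A vector which passes Step 4 lies in $\mathcal{B}$, so Lemma 2.4 applies and there are at most $\dim\mathcal{B}$ updates. If the run stops at Step 4, CP (1) is infeasible by Lemma 2.3 (i). If it stops at Step 2, then $D(\mathcal{F}_i)\subseteq W_i\subseteq\mathcal{B}\cap\mathcal{F}_i^\perp$ by (6). By Lemma 2.3 (ii), CP (1) is then feasible and $\mathcal{F}_i=\mathcal{K}_{\min}$. □

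Since $\mathcal{B}\cap\mathcal{F}_i^\perp\subseteq D(\mathcal{F}_i)$ always holds, the last two inclusions in this proof are equalities. This gives the following.

**Corollary 2.6.** *If CP (1) is feasible, then $D(\mathcal{K}_{\min})=\mathcal{B}\cap\mathcal{K}_{\min}^\perp$, and every run of FRA makes exactly $\dim(\mathcal{B}\cap\mathcal{K}_{\min}^\perp)$ updates.*

This dimension corresponds to the implicit problem singularity, which Im [5] uses to bound the number of updates that shrink the face.

## 3. Duality between facial reduction and conic expansion

For a closed convex cone $\mathcal{P}$, the expansion operator of [8], in the form used in [13], is

$$\Gamma_{\mathcal{B}}(\mathcal{P})=\operatorname{cl}\bigl(\mathcal{P}+\operatorname{span}(\mathcal{B}\cap\mathcal{P})\bigr).$$

We write $\Gamma_{\mathcal{B}}^k$ for its $k$-th iterate, with $\Gamma_{\mathcal{B}}^0$ the identity. One expansion is dual to one update.

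**Lemma 3.1.** *Let $\mathcal{F}$ be a closed convex cone, $G=\mathcal{B}\cap\mathcal{F}^*$ and $w\in\operatorname{relint}G$. Then*

$$\mathcal{F}\cap\{w\}^\perp=\mathcal{F}\cap G^\perp,\qquad (\mathcal{F}\cap G^\perp)^*=\Gamma_{\mathcal{B}}(\mathcal{F}^*).$$

*Proof:* Let $x\in\mathcal{F}\cap\{w\}^\perp$ and $g\in G$. For small $\varepsilon>0$ we have $w-\varepsilon g\in G$, so $0\le x^T(w-\varepsilon g)=-\varepsilon x^Tg\le0$. Thus $x\in G^\perp$, which is the nontrivial half of the first equality. By (3), the dual of $\mathcal{F}^*+\operatorname{span}G$ is $\mathcal{F}\cap G^\perp$. Taking duals once more gives the second equality. □

With $G_i=\mathcal{B}\cap\mathcal{F}_i^*$, the restricted algorithm [13, Algorithm 3.3] is the following.

**Algorithm 3.2 (FRA-CE).**

- **Step 1:** Start from $i=0$ and $\mathcal{F}_0=\mathcal{K}$.
- **Step 2:** If $\operatorname{relint}G_i\subseteq W_i$, jump to Step 5.
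- **Step 3:** Choose any $w_{i+1}\in(\operatorname{relint}G_i)\setminus W_i$.
- **Step 4:** Put $\mathcal{F}_{i+1}=\mathcal{F}_i\cap\{w_{i+1}\}^\perp$, increase $i$ by one, and return to Step 2.
- **Step 5:** If $\operatorname{relint}D(\mathcal{F}_i)\subseteq W_i$, return $\mathcal{F}_i$.
- **Step 6:** Otherwise take $w\in D(\mathcal{F}_i)\setminus W_i$ with $c^Tw<0$, and report infeasibility.

**Theorem 3.3** ([13, Theorem 3.4]). *Every run of FRA-CE reaches Step 5 after $\ell\le\dim\mathcal{B}$ updates, and the following hold.*

(i) *$\mathcal{F}_i^*=\Gamma_{\mathcal{B}}^i(\mathcal{K}^*)$ for $i=0,\dots,\ell$.*

(ii) *If CP (1) is feasible, the run stops at Step 5, $\ell=\dim(\mathcal{B}\cap\mathcal{K}_{\min}^\perp)$, and for some $r\in\{0,\dots,\ell\}$*

$$\mathcal{K}=\mathcal{F}_0\supsetneq\mathcal{F}_1\supsetneq\dots\supsetneq\mathcal{F}_r=\dots=\mathcal{F}_\ell=\mathcal{K}_{\min}.$$

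(iii) *If CP (1) is infeasible, the run reaches Step 6, and the vector required there exists.*

(iv) *$\Gamma_{\mathcal{B}}^k(\mathcal{K}^*)=\Gamma_{\mathcal{B}}^\ell(\mathcal{K}^*)$ for every $k\ge\ell$.*

*Proof:* Lemma 2.4 applies and gives $\ell\le\dim\mathcal{B}$. By (4), the tests in Steps 2 and 5 are unchanged if "relint" is deleted. On leaving the loop we therefore have $G_\ell\subseteq W_\ell\subseteq\mathcal{B}\cap\mathcal{F}_\ell^\perp\subseteq G_\ell$, that is,

$$G_\ell=W_\ell=\mathcal{B}\cap\mathcal{F}_\ell^\perp. \tag{7}$$

Lemma 3.1 gives $\mathcal{F}_{i+1}^*=\Gamma_{\mathcal{B}}(\mathcal{F}_i^*)$ for $i<\ell$, and hence (i). By (7), $\operatorname{span}G_\ell=G_\ell\subseteq\mathcal{F}_\ell^*$. So $\Gamma_{\mathcal{B}}$ fixes $\mathcal{F}_\ell^*$, which gives (iv).

If the test in Step 5 succeeds, then (7) and Lemma 2.3 (ii) show that CP (1) is feasible and $\mathcal{F}_\ell=\mathcal{K}_{\min}$. Moreover $\ell=\dim W_\ell=\dim(\mathcal{B}\cap\mathcal{K}_{\min}^\perp)$. If the test fails, there is $w\in D(\mathcal{F}_\ell)\setminus W_\ell$. By (7), $w\notin G_\ell$, so $c^Tw<0$, and CP (1) is infeasible by Lemma 2.3 (i).

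This proves (iii), and (ii) except for the shape of the chain. By Lemma 3.1, $\mathcal{F}_{i+1}=\mathcal{F}_i\cap G_i^\perp$ depends only on $\mathcal{F}_i$. Hence the chain is constant from its first repetition on. □

If CP (1) is feasible, then $D(\mathcal{F}_i)=G_i$ by Lemma 2.3 (i), so every chain of FRA-CE is also a chain of FRA. As observed in [13], FRA may produce a finer one. A very small instance shows this.

**Example 3.4.** Let $\mathcal{K}=\mathbb{R}^n_+$ with $n\ge2$, $A=0$ and $c=0$. Then $\mathcal{B}=\mathbb{R}^n$ and $\mathcal{K}_{\min}=\{0\}$. FRA-CE must choose $w_1$ with all entries positive, so it passes from $\mathcal{K}$ directly to $\{0\}$. FRA may choose the unit vectors in order, and it then visits the $n+1$ distinct faces $\{0\}^i\times\mathbb{R}_+^{n-i}$, $i=0,\dots,n$.

## 4. An application to strong duality

Lemma 2.2 also gives the known fact that the reduced problem has no duality gap [2, 8]. The proof is the usual separation argument, with Corollary 2.6 in place of a Slater point.

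**Theorem 4.1.** *If $\theta_D$ is finite, there is $x\in\mathcal{K}_{\min}^*=\Gamma_{\mathcal{B}}^{\dim\mathcal{B}}(\mathcal{K}^*)$ with $Ax=b$ and $c^Tx=\theta_D$.*

*Proof:* The equality of the two cones follows from Theorem 3.3. Let

$$C'=\{\,(f+A^Ty-tc,\ s-b^Ty+t\theta_D)\mid f\in\mathcal{K}_{\min},\ y\in\mathbb{R}^m,\ s,t\ge0\,\}.$$

This convex cone contains $(0,1)$. Suppose it contained $(0,-1)$. Then $tc-A^Ty\in\mathcal{K}$ and $b^Ty\ge t\theta_D+1$ for some $y$ and $t\ge0$. For a feasible $\bar y$ with $b^T\bar y>\theta_D-1$, the point $(\bar y+y)/(1+t)$ would be feasible with value above $\theta_D$, which is impossible.

So $C'$ is not a subspace, and Lemma 2.2 gives $(x,\lambda)\in(C')^*\setminus(C')^\perp$. Membership in $(C')^*$ means

$$x\in\mathcal{K}_{\min}^*,\qquad Ax=\lambda b,\qquad c^Tx\le\lambda\theta_D,\qquad \lambda\ge0.$$

If $\lambda=0$, then $x\in D(\mathcal{K}_{\min})=\mathcal{B}\cap\mathcal{K}_{\min}^\perp$, so $(x,\lambda)\in(C')^\perp$, a contradiction. We may thus scale to $\lambda=1$. Finally, $c^Tx-b^Ty=x^T(c-A^Ty)\ge0$ for every feasible $y$, so $c^Tx\ge\theta_D$. □

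## 5. Concluding remarks

The convergence of FRA and its duality with conic expansion follow from the bipolar theorem, a dimension count and equation (5). Since (5) produces a feasible point instead of assuming one, infeasible problems need no separate reduction. The algorithms are those of [13], and we make no claim about the cost of finding the vectors $w_i$.
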